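# The Worst-Case Regularization Path of Tree Isotonic Smoothing Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how regularized $L_1$ isotonic regression on trees depends on the constant that multiplies its node-specific penalties. As this multiplier varies, an $n$-node tree passes through $n^{(1/2+o(1))\log_2 n}$ optimal segmentations in the worst case. The upper bound holds for all positive penalties. The lower bound uses unit weights, rational scores of $O(\log^2 n)$ bits, and the subtree-size penalty of Chakrabarti, Kumar, and Punera; for suitable areas it also covers their two area-based penalties. For these penalties we further show that labeling accuracy has pseudo-dimension $(1/2+o(1))\log_2^2 n$, and that the most accurate multiplier for a labeled sample can be found in time $n^{(1/2)\log_2 n}$ times a polynomial. The constant $1/2$ in this running time is optimal under the Strong Exponential Time Hypothesis.

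**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Isotonic regression, webpage segmentation, regularization path, parameter tuning

## 1. INTRODUCTION

Isotonic smoothing turns noisy scores on the nodes of a DOM tree into a sectioning of the webpage. In the formulation of Chakrabarti, Kumar, and Punera [4], smoothed scores may only increase from parent to child, and a node that starts a new segment pays a penalty. Their dynamic program finds the optimum in $O(n^2\log n)$ time once the penalties are known. They propose three penalty functions, each containing a free multiplier $c$, and they choose $c$ by inspecting the output. In their experiments, accuracy rises to a single peak and then falls as $c$ grows.

A natural way to improve this algorithm is to solve the problem for all $c$ at once, and then keep the value that does best on labeled pages. When all nodes have the same penalty, this takes polynomial time, because one solution for each possible number of segments is enough. With node-specific penalties, however, many solutions with the same number of segments can take turns being optimal.

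In this paper we determine how many, up to lower-order terms in the exponent. All logarithms are base 2.

**Main contributions.** Our first contribution is an upper bound. For any positive penalties, $n^{\frac12\log n+O(1)}$ segmentations suffice to contain an optimal one for every $c$ (Theorem 4). This gives a quasi-polynomial algorithm for choosing $c$.

Our second and main contribution is a page that needs $n^{\frac12\log n-O(\log\log n)}$ segmentations (Theorem 10). The fraction of its nodes that are labeled correctly swings between $1$ and $o(1)$ that many times. The page has unit weights, and its penalties are determined by the tree: node $i$ pays $c\cdot N/N_i$, where $N_i$ is the size of its subtree and $N$ is the size of the page. This is the first penalty function of [4], and the other two reproduce it for suitable areas.

The construction makes the smoother evaluate a Boolean clause on about $\frac12\log^2 n$ bits of $c$. Two further results follow for the same penalties. The accuracy functions have pseudo-dimension $(\frac12+o(1))\log^2 n$ (Theorem 11). Under the Strong Exponential Time Hypothesis, no algorithm that finds the best $c$ exactly can improve the constant $\frac12$ in the exponent, whether or not it lists segmentations (Theorem 12).

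These are worst-case results, so they do not contradict the measurements in [4]. Our pages use rational scores of $O(\log^2 n)$ bits. Some such precision is necessary, since scores on a grid of polynomial size give only polynomially many segmentations (Section 3).

## 2. RELATED WORK

Our results are connected to three lines of research.

**Regularization paths.** Cost-complexity pruning of a tree [2] and nearly-isotonic regression on a line [16] have paths of linear length. So does changepoint detection with a uniform penalty, whose path is computed by Haynes et al. [12]. Hardwick and Stout [11] study isotonic regression on a line with a prescribed number of steps. At the other extreme, the paths of support vector machines [8] and the Lasso [14] can be exponentially long. We know of no earlier superpolynomial lower bound for the path of the problem in [4].

**Parametric optimization.** The closest work concerns shortest paths whose edge lengths are affine in one parameter. Gusfield [10] proved an $n^{O(\log n)}$ bound on the number of breakpoints, and Carstensen [3] gave examples with $n^{\Omega(\log n)}$. Mulmuley and Shah [15] simplified these examples and reduced their bit lengths, and Gajjar and Radhakrishnan [7] made them planar. On trees, dynamic programs with a bounded number of states have only polynomially many breakpoints [6].

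Our upper bound adapts Gusfield's halving argument. From [3, 7, 15] we take the idea of refining each parameter interval by combining recursive copies at different scales. Those constructions are free to choose the coefficient of the parameter on each edge. Here the coefficients are reciprocals of subtree sizes, and all interaction between segments must come from unweighted absolute errors. Reaching the constant $\frac12$ also requires gadgets whose size is nearly linear in their number of states.

**Learning a parameter.** Gupta and Roughgarden [9] use pseudo-dimension to bound the number of instances needed to tune an algorithm. Balcan et al. [1] bound it through the piecewise structure of the algorithm's output. The upper bound in Theorem 11 is this standard argument applied to Theorem 4.

## 3. FRAMEWORK

In this section we define the problem and outline the construction.

A *page* is a rooted tree $T$ with scores $x:T\to[0,1]$ and base penalties $g_i>0$. A *solution* is a function $y$ with $y(\mathrm{parent}(i))\le y(i)$ for every non-root $i$. Node $i$ is *cut* if it is the root or this inequality is strict. The set of cut nodes is the *segmentation*. For a multiplier $c>0$, the cost is

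$$\mathrm{cost}_c(y)=\sum_{i\in T}|x(i)-y(i)|+c\sum_{i\text{ cut}}g_i. \tag{1}$$

The three choices in [4] are $g_i=N/N_i$, $g_i=A/A_i$, and $g_i=A_{\mathrm{parent}(i)}/A_i$. Here $A_i$ is the area of node $i$ and $A$ is the area of the page. The second choice equals the first when $A_i$ is proportional to $N_i$. The third equals the first when $A_i=A_{\mathrm{parent}(i)}N_i/N$; the root's penalty is immaterial, since every solution pays it. In both cases the children of a node have less total area than the node. We therefore prove all lower bounds for $g_i=N/N_i$.

The optimal cost is a concave, piecewise linear function of $c$. Its maximal intervals of linearity are the *pieces* of the *regularization path*. The cost of a fixed solution is a line lying on or above this function, which gives the following.

PROPERTY 1. *A solution that is optimal at an interior point of a piece is optimal on the whole closed piece.*

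Different pieces have different slopes, and hence different segmentations. So the number of pieces is the size of a smallest family that contains an optimal segmentation for every $c$. With uniform penalties there are at most $n$ slopes. Different pieces also have different intercepts, so by Lemma 3 below there are at most $nG+1$ pieces when all scores are multiples of $1/G$.

Let $y_c$ be the lexicographically least optimal solution, in preorder, whose values are all scores. Dynamic programming finds it in polynomial time. Our lower bounds do not depend on this tie-breaking rule. Node $i$ is declared a template if $y_c(i)\ge 1/2$. The *accuracy* on a labeled page is the fraction of nodes for which this declaration is correct.

PROBLEM 2 (PENALTY TUNING). *Given labeled pages with rational data and $n$ nodes in total, find a common multiplier $c>0$ that maximizes the number of correctly labeled nodes.*

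Our lower bounds are obtained in three steps.

**1. Reading digits.** We design a quadratic function of integer variables, arranged in a tree, whose minimizer extracts the $j$th digit of a parameter. This digit has $2^j$ possible values.

**2. Building a page.** We represent each variable by the position of a cut along a path. Small side branches, whose sizes are twice a prime, correct the coefficient of $c$ to the value we need.

**3. Testing bits.** We combine digit readers into a page that is labeled correctly exactly when the bits of the digits satisfy a given clause.

## 4. AN UPPER BOUND

Let $C\subseteq T$ be connected, and fix values $b$ on the nodes outside $C$ that are adjacent to it. Consider the problem of choosing $y$ on $C$, subject to the constraints on all edges that touch $C$. The cost counts the errors in $C$ and the penalties for cuts across those edges. Let $f_{C,b}(c)$ be the optimum. Feasibility does not depend on $c$, and we discard infeasible subproblems. We first extend Lemma 3 of [4] to this setting.

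LEMMA 3. *Some optimal solution takes all its values in the set $X$ consisting of the scores in $C$ and the values of $b$.*

PROOF. Suppose a solution uses a value $z\notin X$, and move all nodes with this value together. Until $z$ meets $X$ or another value in use, the cuts do not change and the error is affine in $z$. Move in a direction in which the error does not increase. There is a score in that direction, so the move ends. The result is feasible, has no new cut, and has fewer distinct values outside $X$. Repeat. □

THEOREM 4. *For any positive base penalties, the path of a page with $n$ nodes has at most $n^{\frac12\log n+O(1)}$ pieces.*

PROOF. The number of pieces of a concave piecewise linear function is subadditive under sums. It is also subadditive under minima, because each such function is the minimum of its lines, and a line appears at most once in a lower envelope.

Decompose $T$ recursively by removing centroids. A component $C$ at depth $l$ has at most $n/2^l$ nodes and at most $l$ outside neighbors. By Lemma 3, we need to try at most $n/2^l+l$ values at its centroid. For each value, the optimum is an affine function plus one term $f_{C',b'}$ for each remaining component $C'$.

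Put $L=\lfloor\log n\rfloor$. By induction, $f_{C,b}$ has at most $|C|\prod_{h=l}^{L}(n/2^h+h)$ pieces. For $C=T$ this equals

$$n\cdot\prod_{h=0}^{L}\frac n{2^h}\cdot\prod_{h=0}^{L}\Bigl(1+\frac{h2^h}{n}\Bigr).$$

The first product is $n^{\frac12\log n+O(1)}$. In the second, all but $O(\log L)$ factors are at most 2 and the rest are at most $1+L$, so it is $n^{O(1)}$. □

**Complexity.** The method of Eisner and Severance [5] lists all $P$ pieces using $O(P)$ optimizations at fixed values of $c$. By Property 1, $y_c$ is constant in the interior of a piece. To solve Problem 2, merge the breakpoints of all pages, and evaluate each breakpoint and one point of each remaining interval. The time is $n^{\frac12\log n}$ times a polynomial in the input length.

## 5. DETAILS OF THE CONSTRUCTION

Throughout, $k$ is a fixed positive integer, $m$ is sufficiently large in terms of $k$, and $\varepsilon=8^{-m}$.

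### 5.1 Reading digits

A *skeleton* is a rooted tree in which each non-root node $v$ has a variable $t_v$ ranging over an interval of integers. At the root we put $t_v=0$. An *energy* is a function of the form

$$E_\lambda(t)=\sum_{v\ne\text{root}}\bigl(U_v(t_v)+\lambda\beta_vt_v\bigr)-\sum_v\sigma_vS_v^2,\qquad S_v=t_v+\sum_{v'\in\mathrm{child}(v)}t_{v'}, \tag{2}$$

where the functions $U_v$ and the reals $\beta_v$ are arbitrary, and $\sigma_v>0$. When $S_v$ involves only one variable, we take $\sigma_v=\varepsilon$ and cancel the term using that variable's $U$. Translating the variables preserves the form (2), up to terms independent of $t$.

For $1\le j\le m$ we define a subtree $G_j$, called a *reader*. It has variables $p_0,\dots,p_{j-1}\in[-2^{j+1},2^{j+1}]$, and it contains one copy of each of $G_1,\dots,G_{j-1}$. Its top variable $p_{j-1}$ is its *output*. For $1\le i<j$, the children of $p_i$ are $p_{i-1}$ and the output $r_i$ of the copy of $G_i$. The energy of the reader is

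$$H_j(\lambda)=\varepsilon^j\Bigl[-4\lambda p_0+\sum_{i=1}^{j-1}\varepsilon^i\bigl((p_{i-1}-p_i)^2-2r_i(p_{i-1}+p_i)\bigr)\Bigr]+\sum_{i=1}^{j-1}\bigl(H_i(-\lambda)+2\varepsilon^{2i}r_i^2\bigr),$$

where $H_i$ is evaluated on the copy of $G_i$. This has the form (2), because

$$(p-p')^2-2r(p+p')=2p^2+2p'^2+r^2-(p+p'+r)^2.$$

The total length $W_j$ of the ranges in $G_j$ satisfies $W_j=j2^{j+2}+\sum_{i<j}W_i$, so $W_j\le4j^22^j$.

Call $\lambda$ *$j$-regular*, with *digits* $a_1,\dots,a_{j-1}$ and *remainder* $z$, if

$$\lambda=\sum_{i=1}^{j-1}a_i\varepsilon^i+z\varepsilon^j,\qquad a_i\in\mathbb Z,\quad|a_i|\le2^i,\quad|\varepsilon z|\le\tfrac1{10}.$$

The reader cancels the leading digits, so that only the remainder acts on its output.

LEMMA 5. *Let $\lambda$ be $j$-regular with remainder $z$. There is a number $C$ such that every assignment with output $e$ has $H_j(\lambda)\ge C-4\varepsilon^{2j}ze$. Equality is attained for each integer $e$ with $|e|\le2^j$.*

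PROOF. We use induction on $j$. For $j=1$ we have $H_1(\lambda)=-4\varepsilon^2ze$.

In general, put $z_j=z$ and $z_i=a_i+\varepsilon z_{i+1}$ for $i<j$. Downward induction gives $|\varepsilon z_i|\le1/10$, and so $|z_i-a_i|\le1/10$. Thus $-\lambda$ is $i$-regular with remainder $-z_i$. By the induction hypothesis,

$$H_i(-\lambda)+2\varepsilon^{2i}r_i^2\ge C_i+2\varepsilon^{2i}(r_i+z_i)^2$$

for some $C_i$, with equality attainable at $r_i=-a_i$.

Let $d=|r_i+a_i|$, an integer. The right side exceeds its value at $r_i=-a_i$ by at least $2\varepsilon^{2i}(d^2-d/5)\ge\varepsilon^{2i}d$. Replacing $r_i$ by $-a_i$ changes the rest of $H_j$ by at most $2^{j+3}\varepsilon^{j+i}d\le\varepsilon^{2i}d$. So, whatever $p_0,\dots,p_{j-1}$ are, it is optimal to take $r_i=-a_i$ and to attain equality in each copy.

Now write $e_i=p_{i-1}-p_i$. Since $\lambda=\varepsilon z_1$, telescoping gives

$$\lambda p_0=\sum_{i=1}^{j-1}\varepsilon^i(a_ip_{i-1}+\varepsilon z_{i+1}e_i)+\varepsilon^jze.$$

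The square bracket in $H_j$ therefore equals

$$\sum_{i=1}^{j-1}\varepsilon^i\bigl(e_i^2-2(a_i+2\varepsilon z_{i+1})e_i\bigr)-4\varepsilon^jze.$$

As $|2\varepsilon z_{i+1}|\le1/5$, the $i$th summand is minimized over the integers at $e_i=a_i$. This proves the inequality. Equality holds at $p_i=e+a_{i+1}+\dots+a_{j-1}$, which is in range when $|e|\le2^j$. □

### 5.2 Building a page

For now we allow arbitrary real scores and use base penalties $1/N_i$; we rescale in Section 5.3. Take an energy with ranges $t_v\in\{0,\dots,L_v\}$, where $L_v\ge1$ except that $L_{\text{root}}=0$. Assume

$$|\beta_v|\le1,\qquad\sigma_v\le1,\qquad|U_v(s)-U_v(s-1)|\le1. \tag{3}$$

Put $W=\sum_vL_v$ and $\ell_v=L_v+\sum_{v'\in\mathrm{child}(v)}L_{v'}$. Fix a precision $q\ge1$, let $\pi_1<\dots<\pi_q$ be the first $q$ odd primes, and set

$$B=1+6(q+4)+\sum_h\pi_h,\qquad Z=2B(\pi_q+1),\qquad K_v=5Z\ell_v.$$

**Shape.** Each skeleton node $v$ becomes a star with $B(2K_v+1)$ nodes, whose center is the *anchor* of $v$. If $u$ is the parent of $v$, then a path of $L_v$ nodes, called *hubs*, leads from the anchor of $u$ down to the anchor of $v$. A hub together with the leaves and side branches attached to it is a *switch*. These $L_v$ switches form the *slider* of $v$.

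Each switch has a prescribed even size, which is $Z$ unless we choose a larger one. So $N$ and the subtree sizes of all hubs and anchors are known before the switches are designed. With switches of size $Z$ we have $N\le W\cdot\mathrm{poly}(q)$. Put $\omega=1/(100N^2)$, and fix any $\delta$ with $0<\delta\le\omega/N$.

**Anchors.** Let $b_v=\mathrm{depth}(v)/2$, with depth measured in the skeleton. The *window* of $v$ is $[b_v-\omega,b_v+\omega]$. The star of $v$ carries $B$ copies of each score

$$b_v+\frac{\delta\sigma_v}{B}(L_v+r),\qquad r=-K_v,\dots,K_v.$$

These scores lie in the window, since $L_v+K_v\le N$.

**Branches.** Within the slider of $v$, we measure scores and values relative to $b_u$. The two windows are then centered at $0$ and $\frac12$. We use two kinds of side branch.

- A *prime branch* is a star with $2\pi$ nodes, for an odd prime $\pi$, attached by its center. Half of its scores are $\frac12-\omega$ and half are $\frac12+\omega$. We associate with it the function $D(c)=c/(2\pi)$.
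- A *reverse branch* has six nodes. Its top node has score $\frac12-\omega$ and two children. One child is a leaf with score $\frac12+\omega$. The other is the center of a four-node star whose scores are all $\frac12+\omega+\frac1{12}$. We associate with it $D(c)=\frac16-\frac c{12}$.

Consider the $s$th hub $i$ of the slider, and let $i'$ be the next hub, or the anchor of $v$ if $s=L_v$. Put $\Delta_s=1/N_{i'}-1/N_i$, so that $1/N^2\le\Delta_s\le1/11$. We attach fewer than $B$ branches to this hub, chosen so that the sum $F_s$ of the slopes of their functions $D$ satisfies

$$|F_s+\Delta_s-\beta_v|\le2^{-q-1}. \tag{4}$$

To do so, let $Q=\prod_h\pi_h$ and let $\nu$ be an integer nearest to $2Q(\beta_v-\Delta_s)$. By the Chinese remainder theorem,

$$\frac{\nu}{2Q}=\sum_h\frac{\nu_h}{2\pi_h}+\frac I2$$

for integers $0\le\nu_h<\pi_h$ and $|I|\le q+4$. Take $\nu_h$ prime branches for each $\pi_h$. If $I>0$, add $3I$ prime branches with $\pi=3$. Otherwise add $6|I|$ reverse branches. Then $F_s=\nu/(2Q)$, which gives (4).

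**Hub scores.** Put $\theta_s=\Delta_s-\delta\bigl(U_v(s)-U_v(s-1)\bigr)$, which lies in $[0,\frac16]$. The hub and $2B-1$ leaves attached to it carry $B$ pairs of scores of the form $(\omega,\ \frac12-\omega-\frac d2)$. There is one pair with $d=D(1)$ for each branch, there is one pair with $d=\theta_s$, and the remaining pairs have $d=0$.

The switch now has an even number of nodes, at most $Z$. We fill it to its prescribed size by attaching *neutral pairs* of leaves, with scores $-\omega$ and $\frac12+\omega$, to the hub.

LEMMA 6. *Let $|c-1|\le\delta$. For $y\in[-\omega,\frac12+\omega]$, let $\Phi(y)$ be the least cost of the $s$th switch when its hub has value $y$, excluding the hub's own penalty. For some $C$ independent of $y$,*

$$\Phi(y)=\begin{cases}C+(c-1)F_s-2By&\text{if }|y|\le\omega,\\ C+\theta_s+2B(y-\frac12)&\text{if }|y-\frac12|\le\omega.\end{cases}$$

*Moreover, $\Phi(y')\le\Phi(y)+5B\omega$ for all $y$ in the domain and all $|y'|\le\omega$. In every optimal completion the hub's leaves have value $y$, and if $|y|\le\omega$ then all branch nodes have value at least $\frac12-\omega$.*

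PROOF. Write $\rho=\frac12-\omega-y$ and $a_+=\max(a,0)$. Cutting a leaf costs $c$. This exceeds the error of an uncut leaf of the hub. It also exceeds the whole cost of a branch whose nodes all take that branch's largest score. So no leaf is cut.

A prime branch is therefore either uncut or cut at its center. Its least cost is $2\pi\omega+\min\bigl(c/(2\pi),\,2\pi\rho_+\bigr)$.

A reverse branch costs $2\omega+\frac16+\frac c6$ if only its top is cut, and $2\omega+2\rho_++\frac c4$ if only its inner center is cut. Cutting both costs at least $2\omega+\frac c6+\frac c4$, which is worse than the first option. Cutting neither costs at least $2\omega+2\rho_++\frac13$, which is worse than the second. Its least cost is thus $2\omega+\frac c4+\min\bigl(\frac16-\frac c{12},\,2\rho_+\bigr)$.

Each branch therefore costs a constant plus $\min(D(c),\mu\rho_+)$, for some $\mu\ge2$. Neutral pairs have constant cost. Up to a constant,

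$$\Phi(y)=2B(\omega-y)_++\sum_{B\text{ pairs}}(d-2\rho)_++\sum_{\text{branches}}\min\bigl(D(c),\mu\rho_+\bigr). \tag{5}$$

If $|y|\le\omega$, then (5) equals $2B(\omega-y)+\sum D(c)$. In this case each branch is cut at its top and takes a median of its scores, which is at least $\frac12-\omega$. If $|y-\frac12|\le\omega$, then $\rho\le0$ and (5) equals $\sum D(1)+\theta_s+2B(y-\frac12+\omega)$. Since $\sum D(c)-\sum D(1)=(c-1)F_s$, the two formulas follow.

For any $y$, a branch and its own pair contribute at least $\min(D(1),D(c))\ge D(c)-\delta$ to (5). So (5) is always at least $\sum D(c)-B\delta$, while at $y'$ it is at most $\sum D(c)+4B\omega$. □

LEMMA 7. *Let $|\lambda|\le1$ and $c=1+\delta\lambda$. In every optimal solution, each anchor lies in its window. In the slider of each $v$, some number $t_v$ of initial hubs take the value of the parent's anchor, and the remaining hubs take the value of $v$'s anchor. These numbers satisfy*

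$$E_\lambda(t)\le\min E_\lambda+W2^{-q}.$$

PROOF. *Anchors lie in their windows.* Take any solution. Let $y_v$ be the value of the anchor of $v$, let $y'_v$ be the nearest point of its window, and put $d_v=\min(|y_v-y'_v|,\frac15)$. Give the whole star of $v$ the value $y'_v$. The error of the anchor, and of each leaf that was uncut, drops by at least $d_v$. Each leaf that was cut saves at least $c-2\omega\ge d_v$. So the star saves more than $10Z\ell_vd_v$ whenever $d_v>0$.

Next we repair the slider between $u$ and $v$, counting the penalty of $v$'s anchor as part of its cost. Neutral leaves will copy their hub, whose new value will lie in $[y'_u,y'_v]$. Each neutral pair then costs $\frac12+2\omega$, which is the least it can cost in any solution. There are at most $ZL_v$ other nodes, and two cases.

- If $d_u,d_v<\frac15$, then $y_u<y_v$. Apply to these nodes the increasing map that sends $y_u$ to $y'_u$ and $y_v$ to $y'_v$, is affine between them, and has slope 1 elsewhere. Order and cuts are preserved, and the error grows by at most $ZL_v(d_u+d_v)$.
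- Otherwise, give them all the value $y'_u$. Each has error less than 1, and the only cut is at $v$'s anchor. Their new cost is at most $2ZL_v\le10ZL_v(d_u+d_v)$.

The repairs cost at most $\sum_v10Z\ell_vd_v$ in total. Hence the new solution is strictly better unless every $d_v$ is zero.

*Hubs copy an anchor.* Suppose some hub has a value strictly between $y_u$ and $y_v$. Lower all such hubs in this slider to $y_u$, and complete their switches optimally. By Lemma 6 this costs at most $5B\omega L_v\le1/(20N)$. Among the hubs and the anchor of $v$, it removes at least one cut and adds none, saving at least $c/N$. This contradicts optimality.

*The cost is the energy.* Every $t$ in range, with any anchor values in the windows, describes a feasible solution of this form. Raising $t_v$ from $s-1$ to $s$ moves the cut down one node, which adds $c\Delta_s$ to its penalty. By Lemma 6, apart from the terms linear in the anchors' offsets $y_u-b_u$ and $y_v-b_v$, the total change is

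$$c\Delta_s+(c-1)F_s-\theta_s=\delta\bigl(U_v(s)-U_v(s-1)+\lambda(F_s+\Delta_s)\bigr).$$

By (4), these changes add up to $\delta$ times the first sum in (2), up to a constant and an error of at most $\delta W2^{-q-1}$.

It remains to optimize the anchors. Write $y_v=b_v+\delta\sigma_v\xi/B$. This value is shared by $L_v-t_v$ hubs above the anchor, each contributing slope $2B$, and by $S_v-t_v$ hubs below it, each contributing slope $-2B$. Together with the star, these terms are

$$\delta\sigma_v\Bigl(\sum_{r=-K_v}^{K_v}|\xi-L_v-r|-2\xi(S_v-L_v)\Bigr).$$

The expression in parentheses is convex and piecewise linear, with integer breakpoints. At integers with $|\xi-L_v|\le K_v$ it equals $\xi^2-2\xi S_v$ plus a constant independent of $t$. Since $|S_v-L_v|\le\ell_v<K_v$, the minimum is at $\xi=S_v$, and it contributes $-\delta\sigma_vS_v^2$ plus a constant.

Thus the least cost for a given $t$ is a constant plus $\delta E_\lambda(t)$, with error at most $\delta W2^{-q-1}$. The lemma follows. □

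### 5.3 Testing bits

A *probe* of level $j$ is specified by a sign $\chi=\pm1$, a nonempty set $J$ of integers in $[-2^j,2^j]$, and an offset $\tau\in[-2^j,2^j]$ that is a multiple of $1/20$. It is a copy of $G_j$, with output $e$ and energy

$$H_j(\chi\lambda)+2\varepsilon^{2j}(e-\tau)^2+\tfrac14\mathbf 1[e\notin J].$$

Its *negation* is the probe $(-\chi,-J,-\tau)$.

A *test* consists of at most $2k$ probes and an integer $\kappa$ with $|\kappa|\le k2^m$. The root of its skeleton has one child $w$, with $t_w\in\{0,1\}$, and the children of $w$ are the outputs of the probes. Let $S$ be the sum of these outputs. The energy of the test is the sum of the probe energies and

$$\varepsilon^{2m+1}\bigl(2\kappa t_w-(t_w+S)^2\bigr). \tag{6}$$

After we translate the ranges to start at zero, every increment of a function $U_v$ is at most $\frac14+o(1)$ in absolute value, so (3) holds. Also $W=O(m^22^m)$. We build the page with $q=7m^2$, which makes $W2^{-q}<\varepsilon^{2m+1}$. We prescribe the size of $w$'s single switch so that its hub and the hub's leaves form at least a $1-1/m$ fraction of the page. The page has at most $2^m\mathrm{poly}(m)$ nodes.

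An optimal solution *accepts* if $t_w=1$. Consider thresholding it at $\frac14$. By Lemmas 6 and 7, the non-templates of an accepting solution are exactly the root's star, the hub of $w$, and that hub's leaves. We take this as the true labeling. An accepting solution then has accuracy 1. A rejecting solution mislabels the hub of $w$ and its leaves, so it has accuracy at most $1/m$.

**Rescaling.** To use several pages of at most $n$ nodes together, take the common value $\delta=1/(100n^3)$. On a page with $N$ nodes, replace each score $x$ by

$$\tfrac12+\frac{N(x-\frac14)}{4n^2},$$

which lies in $[0,1]$. With $g_i=N/N_i$ and multiplier $c/(4n^2)$, cost (1) is then $N/(4n^2)$ times the cost analyzed above, and the threshold $\frac14$ becomes $\frac12$. The multiplier is rescaled in the same way on every page, so we continue to use the earlier units. For $n=2^m\mathrm{poly}(m)$, the scores are rationals of $O(m^2)$ bits, computable in time polynomial in $n$.

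LEMMA 8. *Let $|\lambda|\le1$ and $c=1+\delta\lambda$. An optimal solution of a test page accepts if and only if $S\ge\kappa$. If $\lambda$ is $j$-regular with remainder $z$, then each probe of level $j$ has an output $e\in J$ with*

$$(e-\tau-\chi z)^2\le\min_{e^*\in J}(e^*-\tau-\chi z)^2+\tfrac1{100}.$$

PROOF. By Lemma 7, the energy exceeds its minimum by less than $\varepsilon^{2m+1}$. Changing $t_w$ from 0 to 1 changes the energy by $\varepsilon^{2m+1}(2\kappa-1-2S)$. This proves the first claim.

For the second, replace the probe's variables by an assignment that has a best output $e^*\in J$ and attains equality in Lemma 5. The term (6) changes by $O(4^m\varepsilon^{2m+1})=o(\varepsilon^{2m})$. Hence

$$2\varepsilon^{2j}\bigl((e-\tau-\chi z)^2-(e^*-\tau-\chi z)^2\bigr)+\tfrac14\mathbf 1[e\notin J]\le o(\varepsilon^{2m}).$$

The first term has absolute value $O(\varepsilon^22^m(2^m+|z|))=o(1)$. So $e\in J$, and dividing by $2\varepsilon^{2j}$ finishes the proof. □

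A *word* is a tuple $a=(a_1,\dots,a_m)$ of integers with $0\le a_j<2^j$. It consists of $M=m(m+1)/2$ bits. Put $\lambda(a)=\sum_ja_j\varepsilon^j$, and say that $\lambda$ *encodes* $a$ if $|\lambda-\lambda(a)|\le\varepsilon^m/10$. In that case $\lambda$ is $j$-regular for each $j\le m$, with a remainder within $1/10$ of $a_j$.

LEMMA 9. *There are test pages with the following properties at $c=1+\delta\lambda$.*

*(i) For each clause with at most $k$ literals on the $M$ bits, there is a clause page. Whenever $\lambda$ encodes a word, each optimal solution accepts if and only if the word satisfies the clause.*

*(ii) For each $j\le m$, there is a guard page. If $\lambda=\lambda(a)$ for a word $a$, then every optimal solution accepts. If $\lambda$ is $j$-regular and some optimal solution accepts, then $\lambda$ is $(j+1)$-regular, with the same earlier digits and a new digit in $[0,2^j)$.*

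PROOF. (i) For $0\le h\le j$, take the probe of level $j$ with $\chi=1$, $\tau=-(2^h-1)/2$, and $J$ the multiples of $2^h$ in $[0,2^j]$. The point $z+\tau$ is within $2^{h-1}-\frac25$ of $2^h\lfloor a_j/2^h\rfloor$, and at least $2^{h-1}+\frac25$ from every other element of $J$. By Lemma 8, the probe outputs $2^h\lfloor a_j/2^h\rfloor$, and its negation outputs the negative of this.

For $h<j$, the difference between these quantities for $h$ and $h+1$ is $2^h$ times bit $h$ of $a_j$. So two probes contribute this multiple of the bit to $S$, with either sign. Use the positive sign for positive literals and the negative sign for negative literals. Let $\kappa$ be 1 minus the sum of $2^h$ over the negative literals. Then $S-\kappa+1$ is the sum of $2^h$ over the true literals, so $S\ge\kappa$ exactly when the clause holds.

(ii) Use two probes of level $j$, with $\kappa=0$. The first is $(1,\{-1,\dots,2^j-1\},-0.45)$, with output $e$. The second is the negation of $(1,\{0,\dots,2^j\},0.45)$, with output $-e'$. The test accepts exactly when $e\ge e'$.

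If $\lambda=\lambda(a)$, then $z=a_j+o(1)$, and Lemma 8 gives $e=e'=a_j$.

Conversely, suppose $\lambda$ is $j$-regular and $e\ge e'$. Then $0\le e'\le e<2^j$, so Lemma 8 lets us compare $e$ with $e-1$ and $e'$ with $e'+1$. These comparisons give $e\le z+0.055$ and $e'\ge z-0.055$. Thus $|z-e|\le1/10$, and $e$ is the required digit. □

## 6. LOWER BOUNDS

We now derive the three lower bounds. They use $g_i=N/N_i$, and by Section 3 they also hold for either area-based penalty with suitable areas. In Sections 6.1 and 6.2 we take $k=1$, and we take $m$ as large as the bound $2^m\mathrm{poly}(m)\le n$ on the page size permits. Then

$$m=\log n-O(\log\log n),\qquad M=\tfrac12\log^2n-O(\log n\log\log n).$$

### 6.1 Length of the path

THEOREM 10. *For every large $n$ there is a labeled page with at most $n$ nodes, base penalties $N/N_i$, and rational scores of $O(\log^2n)$ bits, whose path has at least*

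$$R=n^{\frac12\log n-O(\log\log n)}$$

*pieces. There are multipliers $c_1<\dots<c_R$ at which its accuracy alternates between $O(1/\log n)$ and $1$.*

PROOF. Take the clause page for the single literal stating that $a_m$ is odd. The $R=2^M$ numbers $1+\delta\lambda(a)$ increase in the lexicographic order of words, and the parity of $a_m$ alternates in this order. By Lemma 9, all optimal solutions reject at the first of these multipliers, all accept at the second, and so on. By Property 1, no closed piece contains two consecutive multipliers. Since pieces are intervals, none contains two at all. □

Together with Theorem 4, this shows that the worst-case number of pieces is $n^{(1/2+o(1))\log n}$.

### 6.2 Application to learning the multiplier

A set of $d$ labeled pages is *shattered* if each page can be given a target accuracy so that, as $c$ varies, all $2^d$ patterns of meeting and missing the targets occur. The *pseudo-dimension* is the largest size of a shattered set.

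THEOREM 11. *On labeled pages with at most $n$ nodes and base penalties $N/N_i$, accuracy has pseudo-dimension $(\frac12+o(1))\log^2n$.*

PROOF. Take one clause page for each of the $M$ bits, with target accuracy $\frac12$. By Lemma 9, the multipliers $1+\delta\lambda(a)$ shatter these pages.

Conversely, let $P$ be the bound of Theorem 4. The breakpoints of $d$ pages divide $(0,\infty)$ into at most $2dP$ points and open intervals. All $d$ accuracies are constant on each of them. Shattering therefore requires $2^d\le2dP$, so $d\le\log P+O(\log\log P)$. □

### 6.3 Application to penalty tuning

The Strong Exponential Time Hypothesis (SETH) states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $M$ variables has no $O(2^{(1-\eta)M})$-time algorithm. The Exponential Time Hypothesis (ETH) rules out time $2^{o(M)}$ for 3-SAT [13].

THEOREM 12. *Consider Problem 2 with base penalties $N/N_i$ and rational scores of $O(\log^2n)$ bits. Under SETH it has no $O(n^{(1/2-\eta)\log n})$-time algorithm for any $\eta>0$. Under ETH it has no $n^{o(\log n)}$-time algorithm. Both statements hold even for deciding whether some multiplier labels every node correctly.*

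PROOF. Take a $k$-CNF formula without repeated clauses. Add unused variables until there are $M=m(m+1)/2$ of them; this adds only $O(\sqrt M)$. Build the page of each clause and all $m$ guard pages.

Add two more pages, each consisting of a root and two leaves. The root and the first leaf have score 0 and are non-templates. In one page the second leaf has score $1+\delta/10$ and is a template. In the other it has score $1-\delta/10$ and is a non-template. On such a page the unique optimum is $y=x$ when $c$ is below the second leaf's score, and $y=0$ when $c$ is above it. So both pages are labeled correctly if $|c-1|<\delta/10$, and one is labeled incorrectly if $|c-1|>\delta/10$.

If a word $a$ satisfies the formula, then $c=1+\delta\lambda(a)$ labels every page correctly, by Lemma 9.

Conversely, suppose that $c=1+\delta\lambda$ labels every page correctly. The two small pages force $|\lambda|\le1/10$, so $\lambda$ is 1-regular. Applying Lemma 9(ii) for $j=1,\dots,m$ shows that $\lambda$ encodes a word. By Lemma 9(i), this word satisfies every clause.

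There are $O(M^k)$ pages, with $n\le2^m\mathrm{poly}(m)$ nodes in total, and they can be built in time $2^{O(m)}$. Hence $\log^2n\le(2+o(1))M$. The two running times in the statement would decide satisfiability in time $2^{(1-2\eta+o(1))M}+2^{o(M)}$ and $2^{o(M)}$, respectively, for every fixed $k$. □

## 7. CONCLUSIONS

We showed that the regularization path of $L_1$ tree isotonic smoothing has $n^{(1/2+o(1))\log n}$ pieces in the worst case, even when subtree sizes determine the penalties. The polynomial algorithm of [4] therefore cannot be extended to list the whole path in polynomial time. Under SETH, listing the path is nevertheless an optimal way to tune the multiplier exactly, up to lower-order terms in the exponent. Our bounds on the path differ by a factor of $n^{O(\log\log n)}$, and we leave this gap open. Our pages also rely on branching, so the length of the path on a chain with penalties $c\cdot N/N_i$ is not determined here.
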